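# Stabilizable Trim Points Almost Surely Give a Control Contraction Metric under Rough Gaussian Process Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe exploration methods that combine a Gaussian process (GP) with a control contraction metric (CCM) assume that the metric exists. We study this assumption for control-affine systems with independent, commuting input fields and any degree of underactuation. Reference states lie in a compact set, and reference inputs in a compact convex set. The disturbance is a Matérn sample of non-integer smoothness $\nu>1$. It depends on the whole state and acts either on all coordinates or on all accelerations of a second-order system.

For $\nu<2$ we prove that, almost surely, a CCM with a given rate exists if and only if the linearization at every trim point is stabilizable at that rate. The same holds for $\nu<r+2$ if $r$ derivatives of the reference input are bounded and the metric may depend on that input and its first $r-1$ derivatives. In these cases a CCM exists whenever any controller can keep the state and input deviations linear in the model error.

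The threshold is sharp. Suppose that the input matrix is constant, at least two directions are unactuated, and all coordinates are disturbed. For $\nu>r+2$, and for the squared-exponential kernel, there is then a positive probability that no trim point exists and yet no controller has a tube that shrinks with the model error. Our existence results give no bound on the conditioning of the metric.

## 1. Introduction

Learning-based planners often obtain safety from a tube. A feedback law keeps the robot near a planned reference, and the planner stays one tube radius away from the obstacles. Sun, Khojasteh, Shekhar and Fan (2021) built an exploration method on this idea. They model the disturbance in $\dot x=f(x)+B(x)u+d(x)$ as a GP sample, estimate it to accuracy $\psi$, and use a CCM to obtain a tube of radius proportional to $\psi$. Their tracking guarantee is conditional on the existence of the metric. For an underactuated robot with an unmatched disturbance, it is not clear when this condition holds.

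There is an obvious necessary condition. A trim point, that is, a state held at rest by a constant input, is itself a reference. Its linearization must therefore be stabilizable. But a CCM must also handle every moving reference, and trim points appear to say nothing about those.

Consider a vehicle with polar angle $\theta$, radial offset $y$ from a circle, and actuator state $z$:

$$\dot\theta=1,\qquad \dot y=y+z^2,\qquad \dot z=u.$$

It has no trim point near the circle. Still, the reference $y=z=0$ cannot be tracked, because no input reduces a positive offset. Small smooth disturbances do not remove this defect. We show that a small Matérn-3/2 disturbance removes it almost surely, and that this is a general phenomenon.

The paper has three contributions.

1. Below a smoothness threshold, the trim-point condition is almost surely sufficient for a smooth Riemannian CCM on compact operating sets (Theorem 2).
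2. In the same regime there is a converse theorem: a CCM exists whenever any controller achieves linear tubes (Corollary 4).
3. Above the threshold, the trim-point condition is insufficient with positive probability, for constant input matrices with at least two unactuated directions and a disturbance in every coordinate (Theorem 7).

**Related work.** Manchester and Slotine (2017) introduced CCMs. They proved that a CCM suffices for exponential tracking of all trajectories, and that feedback linearizable systems have one. Existence is preserved under matched uncertainty (Lopez and Slotine, 2021). For other systems, the metric is usually searched for numerically (Sun, Jha and Fan, 2020; Harapanahalli et al., 2026) or imposed as a constraint on the learned model (Singh et al., 2021). Prajapat et al. (2025) prove exploration guarantees without a metric, assuming controllability inside a known safe set. In gain scheduling, conditions at trim points give guarantees for slowly varying inputs (Lawrence and Rugh, 1990). Our references need not be slow.

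The obstruction in the example is a singular trajectory, one whose linearization is uncontrollable. Under accessibility conditions, generic inputs are nonsingular (Sontag, 1992; Coron, 1994), but a CCM must cover all admissible inputs. For generic smooth systems, singular trajectories have a restricted structure but need not disappear (Bonnard and Kupka, 1997; Chitour et al., 2008). We know of no earlier result that derives the existence of a CCM from roughness of the drift.

Our proofs borrow convex duality with occupation measures (Sullivan, 1976; Vinter, 1993), blow-ups of measures (Preiss, 1987; De Philippis and Rindler, 2016), and local nondeterminism (Pitt, 1978). Theorem 1 is related in spirit to the lower bound on Brownian oscillation of Dvoretzky (1963) and to the unrectifiability of fractal percolation (Buczolich et al., 2021).

## 2. Problem setup and notations

We write $\mathrm{sym}(A)=A+A^\top$ and $\mathcal B(x,t)$ for a closed ball. The system is

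$$\dot x=F(x)+B(x)u,\qquad F=f+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

The columns of $B$ are $b_1,\dots,b_m$, and $A(x,u)=\nabla F+\sum_k u^{(k)}\nabla b_k$.

A *field of smoothness $\nu$* on $\mathbb R^n$ is a centered stationary GP whose spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-n/2}$. Matérn kernels with arbitrary length scales qualify. So does a squared-exponential kernel plus an arbitrarily small Matérn kernel.

**Assumption 1.**

(i) The functions $f$ and $B$ are smooth, and $B$ has rank $m\ge1$ everywhere.

(ii) The columns commute: $\nabla b_i\,b_k=\nabla b_k\,b_i$.

(iii) One of the following holds, with $\nu>1$.

- **(F)** All coordinates of $d$ are independent fields of smoothness $\nu$.
- **(M)** The state is $x=(x_{\rm p},x_{\rm v})\in\mathbb R^{n/2}\times\mathbb R^{n/2}$, and the first half of (1) is exactly $\dot x_{\rm p}=x_{\rm v}$. The last $n/2$ coordinates of $d$ are independent fields of smoothness $\nu$ on $\mathbb R^n$.

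Condition (ii) holds for constant $B$, for a single input, and for second-order systems with $B=B(x_{\rm p})$. Case (F) contains the prior of Sun et al. (2021) with a Matérn kernel. We call the random coordinates of $d$ *disturbed*.

**References.** Fix an integer $r\ge0$, a compact set $\mathcal X\subset\mathbb R^n$, and compact convex sets $\mathcal U_0,\dots,\mathcal U_r\subset\mathbb R^m$, with $0\in\mathcal U_j$ for $j\ge1$. A *reference* is a solution $(x^*,u^*)$ with $x^*\in\mathcal X$ and with the $j$-th time derivative of $u^*$ in $\mathcal U_j$ for $0\le j\le r$. The derivative of order $r$ need only be measurable, and the lower ones are Lipschitz. Thus $r=0$ means bounded inputs, and $r=1$ adds a rate limit.

Let $u_j$ stand for the $j$-th derivative of the input, and put

$$s=(x,u_0,\dots,u_{r-1})\in\mathcal S=\mathcal X\times\mathcal U_0\times\dots\times\mathcal U_{r-1}.$$

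For $r=0$ we have $s=x$. For a function $h(s)$, we write $\dot h$ for its derivative along $\dot s=(F+Bu_0,u_1,\dots,u_r)$. It is a function of $(s,u_r)$.

**Metrics.** A *CCM of order $r$ and rate $\lambda>0$* is a smooth matrix function $M(s)=W(s)^{-1}\succ0$ such that, on $\mathcal S\times\mathcal U_r$,

$$p^\top(\mathcal LW)p>0\quad\text{whenever }p\ne0,\ B^\top p=0,\qquad \mathcal LW:=\dot W-\mathrm{sym}(AW)-2\lambda W. \tag{2}$$

For $r=0$, this is the dual form of the condition of Manchester and Slotine (2017), restricted to compact sets. We do not impose their stronger Killing-field condition.

By compactness, (2) is equivalent to $\mathcal LW+2\kappa BB^\top\succ0$ for some constant $\kappa>0$. With $K=-\kappa B^\top M$, this reads

$$\dot M+\mathrm{sym}\big(M(A+BK)\big)+2\lambda M\prec0. \tag{3}$$

A *trim point* is a pair $(x,u)\in\mathcal X\times\mathcal U_0$ with $F(x)+B(x)u=0$. It is *$\lambda$-stabilizable* if the pair $(A(x,u)+\lambda I,B(x))$ is stabilizable. Equivalently, some constant $W_0\succ0$ makes $\mathrm{sym}(AW_0)+2\lambda W_0$ negative definite on $\ker B^\top$.

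**Overview of the method.** If (2) has no solution, convex duality gives a matrix-valued measure that is transported by the dynamics and annihilates $B$. Differentiating this constraint gives a linear relation among the highest derivatives of $d$. Section 3 shows that such a relation cannot hold on a measure that moves. The measure must therefore sit on trim points, where it contradicts stabilizability.

## 3. Gaussian process roughness along fluxes

It is not enough for our proof to exclude individual singular trajectories. One quadratic form must serve all references through a state, so the dual object is a superposition of references. We use the following notion.

A *flux* is a finite, compactly supported, $\mathbb R^n$-valued measure $N$ on $\mathbb R^n$ whose distributional divergence is a finite measure. Equivalently,

$$\Big|\int\nabla h\cdot dN\Big|\le C\sup|h|\qquad\text{for all }h\in C_c^\infty .$$

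The velocity measure of a Lipschitz curve is an example.

**Theorem 1.** *Let $w_1,\dots,w_L$ be independent fields of smoothness $\nu=q+\alpha$, where $q\ge1$ is an integer and $0<\alpha<1$. Almost surely, the following holds for all families of fluxes $N_{l\gamma}$, indexed by $l\le L$ and multi-indices $|\gamma|=q$. If $\sum_{l,\gamma}(\partial^\gamma w_l)N_{l\gamma}$ is a flux, then*

$$\sum_{|\gamma|=q}\xi^\gamma\,(\xi\cdot N_{l\gamma})=0\qquad\text{for every }l\text{ and every }\xi\in\mathbb R^n .$$

*Proof (sketch).* The full proof is in Appendix A.

- Zoom in at a typical point of the fluxes. The divergences disappear in the limit because $\alpha<1$. If the conclusion fails, the limit of the rescaled derivatives of $w$ satisfies a nontrivial linear equation.
- Disjoint annuli carry enough independent randomness that, at every point, every such equation fails by a fixed amount at most scales. ∎

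**Remark.** The fluxes may depend on the sample in any way. The conclusion cannot be improved to $N_{l\gamma}=0$. In the plane, $\chi\,(-\partial_2w,\partial_1w)\,dx$ is a flux for every smooth cutoff $\chi$.

## 4. Existence of the metric and tracking error

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold with a non-integer $\nu\in(1,r+2)$. Almost surely, for every $\lambda>0$, a CCM of order $r$ and rate $\lambda$ exists if and only if every trim point is $\lambda$-stabilizable. The exceptional null set does not depend on $f$, $B$, $\mathcal X$ or the sets $\mathcal U_j$.*

The proof is in Appendix B. If there is no trim point, then CCMs of every rate exist, even with one input and arbitrarily many states. For Matérn-3/2, the theorem gives an ordinary metric $M(x)$. For Matérn-5/2, it gives a metric $M(x,u)$ for rate-limited references.

The next statement is the usual contraction estimate (cf. Sun, Jha and Fan, 2020), in local form.

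**Proposition 3.** *Let $F$ be $C^1$. Let $M$ be a CCM of order $r$ and rate $\lambda$, with $\underline mI\preceq M\preceq\overline mI$. There is $\psi_0>0$ with the following property.*

*Let the plant have drift $F+e_1$, and let the reference be planned with drift $F+e_2$. Suppose that $e_1,e_2$ are continuous and $\sup|e_1|+\sup_{\mathcal X}|e_2|\le\psi\le\psi_0$. If $|x(0)-x^*(0)|\le\psi_0$, then the feedback $u=u^*+K(s^*)(x-x^*)$ gives*

$$|x(t)-x^*(t)|\le\sqrt{\overline m/\underline m}\,\Big(e^{-\lambda t}|x(0)-x^*(0)|+\frac{\psi}{\lambda}\Big).$$

Sun et al. (2021) impose the contraction inequality for all pairs $x,x^*$. For $r=0$, continuity gives it here for $x$ near $x^*$, which is all that a small tube requires. The applied input may leave $\mathcal U_0$ by an amount proportional to the tracking error.

Say that (1) has *linear tubes* if there are $C,\psi_0>0$ with the following property. For every reference and every Lipschitz $e$ with $\sup|e|\le\psi\le\psi_0$, some input makes the solution of $\dot x=F+e+Bu$, $x(0)=x^*(0)$, satisfy

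$$|x-x^*|+|u-u^*|\le C\psi .$$

The input may be chosen with full knowledge of $e$ and of the future reference.

**Corollary 4 (converse theorem).** *Under the hypotheses of Theorem 2, the following are almost surely equivalent:*

1. *The system has linear tubes.*
2. *The linearization at every trim point is stabilizable.*
3. *A CCM of order $r$ exists for some positive rate.*

**Retraining of the controller.** Theorem 2 concerns the true disturbance. It also transfers to the learned model.

**Corollary 5.** *Assume the hypotheses of Theorem 2. Observe $d$, with i.i.d. Gaussian noise, at i.i.d. points that are independent of $d$ and have a positive density on a closed ball containing $\mathcal X$. Let $\hat d_N$ be the posterior mean. Almost surely, if all trim points are $\lambda$-stabilizable, then one pair $(M,K)$ satisfies (3) for the true drift and for $f+\hat d_N$ for all large $N$.*

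Appendix C proves Proposition 3 and both corollaries. With one more bounded input derivative, two further classes of systems are covered.

**Theorem 6.** *Let $\nu\in(1,r+1)$ be a non-integer. The conclusion of Theorem 2 also holds in each of the following cases.*

*(a) Assumption 1 holds without the commutation condition (ii).*

*(b) Assumption 1 holds in case (M) with $B=B(x_{\rm p})$, except that the disturbed coordinates are independent fields of smoothness $\nu$ in the position $x_{\rm p}$ alone.*

Case (b) models forces that depend on the terrain. The proof is at the end of Appendix B.

## 5. Smooth disturbances and sharpness of the threshold

Above the threshold, the example of the introduction occurs with positive probability, whatever the nominal drift.

**Theorem 7.** *Let $f$ be smooth, and let $B$ be constant of rank $m$, with $1\le m\le n-2$. Let $\mathcal X$ and $\mathcal U_0$ have nonempty interior, and let $0$ be interior to $\mathcal U_1,\dots,\mathcal U_r$. Let all coordinates of $d$ be independent fields of smoothness $\nu>r+2$, or independent squared-exponential GPs. With positive probability, all of the following hold.*

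1. *There is no trim point.*
2. *The system has no linear tubes, and no CCM of order $r$ at any rate.*
3. *There are $\varepsilon_0>0$ and estimates $\hat d$ arbitrarily close to $d$ in $C^{r+2}$ with the following property. The model $f+\hat d$ has a periodic reference from which the true system, started on the reference, departs by more than $\varepsilon_0$ under every locally bounded input.*

The proof is in Appendix D. For the systems of Theorem 7, the common kernels compare as follows.

| Kernel | The trim-point test is almost surely sufficient |
|---|---|
| Matérn-3/2 | for every $r\ge0$ |
| Matérn-5/2 | exactly when $r\ge1$ |
| Matérn-7/2 | exactly when $r\ge2$ |
| Squared-exponential | for no $r$ |

## 6. Discussion and Future Work

Under the hypotheses of Theorem 2, the existence of a CCM reduces to a linear test at trim points. Under those of Theorem 7, a planner can meet references that no amount of model accuracy makes safe to track. Several questions remain.

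- The existence proof is not quantitative. When the rough part of $d$ is small, the metric may be badly conditioned and $\psi_0$ may be tiny. Bounds on both are needed to obtain a sample complexity for exploration.
- We do not treat integer $\nu\le r+2$, which includes the critical value. We also do not prove sharpness for $n-m=1$, for case (M), or for Theorem 6.
- Corollary 5 uses sampling points that are independent of $d$. It does not show how to collect them safely.

## Appendix A. Proof of Theorem 1

Write $a=(l,\gamma)$, $G_a=\partial^\gamma w_l$ and $t_j=2^{-j}$. The spectral bounds give

$$\mathbb E|G(x)-G(x')|^2\le C|x-x'|^{2\alpha}. \tag{4}$$

In particular, $G$ is locally $\alpha/2$-Hölder almost surely. The Cameron–Martin space $H$ of $w$ is the Sobolev space $H^{\nu+n/2}(\mathbb R^n;\mathbb R^L)$, with an equivalent norm. The standard deviation of a linear functional of $w$ equals its norm on $H$.

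Define

$$\Phi_{x,j}(\xi)=t_j^{-\alpha}\big(G(x+t_j\xi)-G(x)\big),$$

and let $Z_j(x)$ be the $\alpha/2$-Hölder seminorm of $\Phi_{x,j}$ on $\mathcal B(0,1)$.

A *probe* $(V,T)$ consists of a linear subspace $V\subset\mathbb R^n$ and vectors $T_a\in V$ with $|T_a|\le1$, such that the polynomials

$$Q_l(\xi)=\sum_\gamma\xi^\gamma(\xi\cdot T_{l\gamma})$$

are not all zero. Fix a nonzero smooth radial function $\varphi\ge0$ supported in $\{0.6\le|\xi|\le0.9\}$. Put

$$\ell_{V,T}(\Phi)=\int_V\sum_a\Phi_a\,(T_a\cdot\nabla\varphi),$$

with Lebesgue measure on $V$. Since $T_a\in V$, this functional vanishes on constants.

**Lemma 8.** *Almost surely, for every $x$ and every probe, there are $R,\varepsilon>0$ such that each of the sets*

$$\{j:Z_j(x)>R\},\qquad\{j:|\ell_{V,T}(\Phi_{x,j})|\le\varepsilon\}$$

*has upper density at most $1/4$.*

*Proof.* By countability, we may restrict $x$ to a fixed ball and consider only probes for which the coefficient vector of $Q$ has norm at least a fixed $\delta>0$.

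*The first set.* Let $Z_j'(x)$ be the same seminorm on $\mathcal B(0,2)$. By (4), Gaussianity and Kolmogorov's criterion, $\mathbb EZ_j'(x)\le C$.

Now replace $w$ by $h\in H$. Let $A_0$ be the $H$-norm of its part with frequencies $|\omega|\le1$. For $i\ge1$, let $A_i$ be the $H$-norm of its part with $2^{i-1}<|\omega|\le2^i$. By Cauchy–Schwarz, the integral of $|\hat h||\omega|^q$ over the $i$-th region is at most $CA_i2^{-i\alpha}$. Hence

$$Z_j'(x)[h]\le Ct_j^{-\alpha}\int|\hat h||\omega|^q\min\{t_j|\omega|,(t_j|\omega|)^{\alpha/2}\}\,d\omega\le C\sum_iA_i2^{-\beta|i-j|},$$

where $\beta=\min\{1-\alpha,\alpha/2\}>0$. Young's inequality and Cauchy–Schwarz give

$$\sum_{j\le J}Z_j'(x)[h]\le C\sqrt J\,\|h\|_H .$$

The Borell–TIS inequality (Adler and Taylor, 2007) therefore yields

$$\mathbb P\Big(\sum_{j\le J}Z_j'(x)>(C+R')J\Big)\le e^{-cR'^2J}.$$

Take a union bound over a $2^{-J}$-net of points $x$, which has $O(2^{nJ})$ elements. For large $R'$ the result is summable in $J$. If $x'$ is the net point nearest to $x$, then $Z_j(x)\le Z_j'(x')$ for $j\le J$. Borel–Cantelli proves the claim with $R=4(C+R')$.

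*The second set.* Fix $x$ and a probe, and write $L_j=\ell_{V,T}(\Phi_{x,j})$. Let $\chi$ be smooth, supported in $\{1/2<|\xi|<1\}$, and equal to one near the support of $\varphi$. Put

$$h=(\chi Q_l)_{l\le L},\qquad h_j=t_j^\nu h\big((\cdot-x)/t_j\big).$$

Scaling gives $\|h_j\|_H\le C$. Disjointness of the annuli gives $L_i[h_j]=0$ for $i\ne j$. Integration by parts on $V$ gives

$$|L_j[h_j]|=\Big(\sum_lQ_l(\partial)Q_l\Big)\int_V\varphi\ge c\delta^2.$$

Here we used that a homogeneous polynomial $Q=\sum_\mu Q_\mu\xi^\mu$ satisfies $Q(\partial)Q=\sum_\mu\mu!\,Q_\mu^2$.

Thus $L_j$ minus any finite linear combination of the other $L_i$ has standard deviation at least $c'>0$. Successive conditioning gives, for every finite set $\mathcal J$ of scales,

$$\mathbb P\big(|L_j|\le2\varepsilon\text{ for all }j\in\mathcal J\big)\le(C\varepsilon)^{|\mathcal J|}.$$

Represent $V$ by its orthogonal projector. The parameters $(x,V,T)$ then range over a compact subset of a Euclidean space, which has a $2^{-3J}$-net of size at most $2^{C_0J}$. For small $\varepsilon$, the probability that some net point has at least $J/4$ scales $j\le J$ with $|L_j|\le2\varepsilon$ is at most

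$$2^{C_0J}\,2^J\,(C\varepsilon)^{J/4},$$

and this is summable in $J$.

Nearby subspaces differ by a rotation whose distance from the identity is bounded by a constant times the distance of their projectors. By Hölder continuity of $G$, moving to the nearest net point therefore changes each $L_j$, $j\le J$, by $O(2^{J\alpha}2^{-3J\alpha/2})=o(1)$. Borel–Cantelli completes the proof. ∎

*Proof of Theorem 1.* Fix a sample for which Lemma 8 holds. Put $\rho=\sum_a|N_a|$ and write $N_a=T_a\rho$. Let $\sigma$ be the sum of the total variations of the divergences of all the $N_a$ and of $\sum_aG_aN_a$.

By differentiation of Radon measures (Mattila, 1995, Chapter 2), $\rho$-almost every $x$ is a Lebesgue point of $T$ with respect to $\rho$, and satisfies

$$\sigma(\mathcal B(x,t))\le C_x\,\rho(\mathcal B(x,t)),\qquad t^n\le C_x\,\rho(\mathcal B(x,t)) \tag{5}$$

for small $t$. If the theorem fails, there is such a point at which the $Q_l$ are not all zero. Fix it. Write $T=T(x)$ and $V=\mathrm{span}\{T_a\}$, so that $(V,T)$ is a probe.

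*Choice of scales.* Put

$$D_j=\log_2\frac{\rho(\mathcal B(x,t_j))}{\rho(\mathcal B(x,t_{j+1}))}\ge0 .$$

By (5), $\sum_{j\le J}D_j\le nJ+O(1)$. For each $i\ge0$, the set $\{j:D_{j+i}>n2^{i+3}\}$ therefore has upper density at most $2^{-i-3}$. Any finite union of these sets with the two sets of Lemma 8 has upper density at most $3/4$. So there are $j_k\to\infty$ with

$$Z_{j_k}(x)\le R,\qquad|\ell_{V,T}(\Phi_{x,j_k})|>\varepsilon,\qquad D_{j_k+i}\le n2^{i+3}\quad(0\le i\le k).$$

*The limit.* Restrict $\rho$ to $\mathcal B(x,t_{j_k})$, rescale it to the unit ball, and normalize it to a probability measure $\tau_k$. Along a subsequence, $\tau_k\to\tau$ weakly and, by Arzelà–Ascoli, $\Phi_{x,j_k}\to\Phi$ uniformly. Then $|\ell_{V,T}(\Phi)|\ge\varepsilon$. The bounds on $D_{j_k+i}$ give $\tau(\mathcal B(0,2^{-i}))>0$ for all $i$. Hence $0\in\mathrm{supp}\,\tau$.

Let $\zeta$ be smooth and compactly supported in the open unit ball, and write $t=t_{j_k}$. Test the fluxes $N_a$ and $\sum_a(G_a-G_a(x))N_a$ against $\zeta((\cdot-x)/t)$. Their divergences are bounded by a multiple of $\sigma$, so (5) gives

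$$\int T_a(x+t\xi)\cdot\nabla\zeta\,d\tau_k=O(t),\qquad\int\sum_a(\Phi_{x,j_k})_a\,T_a(x+t\xi)\cdot\nabla\zeta\,d\tau_k=O(t^{1-\alpha}).$$

Since $x$ is a Lebesgue point and the $\Phi_{x,j_k}$ are uniformly bounded, we may pass to the limit:

$$\int T_a\cdot\nabla\zeta\,d\tau=0\quad\text{for all }a,\qquad\int\sum_a\Phi_a\,T_a\cdot\nabla\zeta\,d\tau=0. \tag{6}$$

The first identity says that $\tau$ has zero derivative along $V$. On the cylinder $\{|\xi_V|<0.95,\ |\xi_{V^\perp}|<0.1\}$, it is therefore the product of Lebesgue measure on $V$ and a measure $\tau'$ on $V^\perp$, with $0\in\mathrm{supp}\,\tau'$.

In the second identity, take $\zeta=\varphi(\xi_V)\eta(\xi_{V^\perp})$, where $\eta\ge0$, $\int\eta\,d\tau'=1$, and the support of $\eta$ shrinks to $0$. Continuity of $\Phi$ gives $\ell_{V,T}(\Phi)=0$, a contradiction. ∎

## Appendix B. Proofs of Theorems 2 and 6

At a trim point, set $u_1=\dots=u_r=0$. Then $\dot W=0$, and (2) gives $\lambda$-stabilizability. This proves necessity.

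For sufficiency, put $q=\lfloor\nu\rfloor$, so that $q\le r+1$. Fix a sample that is $C^q$ and satisfies Theorem 1. The rest of the argument is deterministic. Suppose that all trim points are $\lambda$-stabilizable and that no CCM of order $r$ and rate $\lambda$ exists.

**Step 1: a dual measure.** Consider the compact spaces

$$Y_1=\{(s,u_r,p)\in\mathcal S\times\mathcal U_r\times\mathbb R^n:|p|=1,\ B^\top p=0\},\qquad Y_2=\mathcal S\times\{|p|=1\}.$$

As $W$ ranges over smooth symmetric matrix functions, the pairs $(p^\top(\mathcal LW)p,\ p^\top Wp)$ form a linear subspace of $C(Y_1\sqcup Y_2)$. It misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, a nonzero nonnegative measure annihilates it.

Integrating $pp^\top$ over $p$ gives positive semidefinite matrix measures $P$ on $\mathcal S\times\mathcal U_r$ and $S$ on $\mathcal S$, not both zero, with

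$$PB=0,\qquad\int\mathrm{tr}(\mathcal LW\,dP)+\int\mathrm{tr}(W\,dS)=0. \tag{7}$$

By approximation, (7) holds for all symmetric $W\in C^1$. Taking $W=I$ shows that $P\ne0$.

**Step 2: differentiating a constraint.** For a $C^1$ vector function $c(s)$, put $\mathsf Dc=\dot c-Ac$. Suppose that $Pc=0$ over an open set $O$ of values of $s$. We claim that

$$\int\phi(s)^\top dP\;\mathsf Dc=0\qquad\text{for all }\phi\in C_c(O;\mathbb R^n). \tag{8}$$

For $\phi\in C^1_c(O;\mathbb R^n)$, take $W=\mathrm{sym}(c\phi^\top)$. Then

$$\mathcal LW=\mathrm{sym}\big((\mathsf Dc)\phi^\top\big)+\mathrm{sym}\big(c(\mathsf D\phi-2\lambda\phi)^\top\big).$$

Since $Pc=0$, identity (7) becomes

$$\int\phi^\top dP\,\mathsf Dc+\int\phi^\top dS\,c=0.$$

For $\phi=\chi c$ with scalar $\chi$, the first term vanishes. Hence $c^\top Sc=0$ on $O$, and so $Sc=0$ there, because $S$ is positive semidefinite. This proves (8) for $C^1$ functions $\phi$, and uniform approximation extends it to continuous ones.

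If $\mathsf Dc$ depends on $s$ only, the choice $\phi=\chi\,\mathsf Dc$ in (8) gives $P\,\mathsf Dc=0$ over $O$.

**Step 3: reaching the highest derivative of $d$.** Put $b=b_1$, $c_0=b$ and $c_{j+1}=\mathsf Dc_j$. Because the columns commute,

$$c_1=\nabla b\,F-\nabla F\,b,$$

which does not depend on the input. By induction, for $1\le j\le q$,

$$c_j=-\nabla^jd(x)[b,\dot x,\dots,\dot x]+R_j. \tag{9}$$

Here $R_j$ is a smooth function of $x$, of $u_0,\dots,u_{j-2}$, and of the derivatives of $d$ of order at most $j-1$. Indeed, each application of $\mathsf D$ introduces at most one further input derivative. A derivative of $d$ of order $j+1$ arises only from differentiating $\nabla^jd$ in the displayed term.

Since $q\le r+1$, all of $c_0,\dots,c_q$ are functions of $s$. The functions $c_0,\dots,c_{q-1}$ and $R_q$ are $C^1$. Applying Step 2 repeatedly gives $Pc_q=0$.

Define coefficients $a_\gamma(s)$ by

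$$a(s,\xi)=(b\cdot\xi)(\dot x\cdot\xi)^{q-1}=\sum_{|\gamma|=q}a_\gamma(s)\xi^\gamma .$$

They are $C^1$ functions of $s$, because $q\ge2$ implies $r\ge1$. Row $i$ of $Pc_q=0$ reads

$$\sum_{l\text{ disturbed}}\ \sum_\gamma(\partial^\gamma d_l)\,a_\gamma P_{il}=\sum_{l=1}^n(R_q)_lP_{il}. \tag{10}$$

**Step 4: the measure does not move.** For a $C^1$ function $\chi(s)$, let $N_{il}[\chi]$ be the image of the vector measure $\chi\,\dot x\,P_{il}$ under projection to $x$.

This is a flux. To see this, let $E_{il}$ be the matrix unit and take $W=\chi(s)h(x)\,\mathrm{sym}(E_{il})$ in (7). The only term that contains a derivative of $h$ is $2\int\nabla h\cdot dN_{il}[\chi]$. All other terms are bounded by $C\sup|h|$.

Multiply (10) by $\chi\dot x$ and project to $x$. The right side becomes a flux. The left side becomes $\sum_{l,\gamma}(\partial^\gamma d_l)N_{il}[\chi a_\gamma]$. Apply Theorem 1 and take the total mass of its conclusion. For all $i$, all disturbed $l$, and all $\chi$ and $\xi$, we get

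$$\int\chi(s)\,a(s,\xi)\,(\xi\cdot\dot x)\,dP_{il}=0.$$

Write the $s$-marginal of $\dot xP_{il}$ as $v(s)\,d\mu(s)$, with $\mu\ge0$. Then, for $\mu$-almost every $s$, the polynomial $a(s,\xi)(\xi\cdot v(s))$ vanishes at all rational $\xi$, and hence identically. One of its two factors must be the zero polynomial.

Since $b\ne0$, the first factor is zero only if $q\ge2$ and $\dot x(s)=0$. On that set $v=0$ almost everywhere anyway. Hence $v=0$ almost everywhere, that is,

$$\int\chi(s)\,\dot x\,dP_{il}=0\qquad\text{for all continuous }\chi. \tag{11}$$

In case (F), this covers all $i$ and $l$.

In case (M), let $O=\{x_{\rm v}\ne0\}$, and let $\mathbf e_l$ denote the coordinate vectors. The position components of (11), with $i=l$, give $P_{ll}=0$ over $O$ for every disturbed $l$. Thus $P\mathbf e_l=0$ over $O$.

The vector $A\mathbf e_l-\mathbf e_{l-n/2}$ lies in the span of the disturbed directions. Identity (8), with $c=\mathbf e_l$ and $\phi=\chi\mathbf e_{l-n/2}$, therefore shows that the remaining diagonal entries of $P$ also vanish over $O$. So $P$ is supported on $\{x_{\rm v}=0\}$.

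It follows that the position components of (11) hold for all $i,l$. Moreover, each flux $N_{il}[\chi]$ and its divergence are supported on $\{x_{\rm v}=0\}$. Testing the divergence against a coordinate of $x_{\rm v}$ gives zero, and this yields the velocity components of (11). So (11) holds for all $i,l$ in case (M) as well.

**Step 5: contradiction at a trim point.** Let $\bar P$ and $J_k$ be the $x$-marginals of $P$ and of $u_0^{(k)}P$. By (11),

$$F\,\bar P_{il}+\sum_kb_k\,(J_k)_{il}=0.$$

Put $\bar u(x)=-(B^\top B)^{-1}B^\top F$. Since $B$ has full column rank, we obtain

$$J_k=\bar u^{(k)}\bar P,\qquad(F+B\bar u)\bar P_{il}=0.$$

Taking traces shows that $\bar u(x)$ is the conditional mean of $u_0$ under $\mathrm{tr}\,P$. It lies in $\mathcal U_0$ by convexity. Thus $(x,\bar u(x))$ is a trim point for $\mathrm{tr}\bar P$-almost every $x$. By continuity, this holds on the whole support of $\bar P$.

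Take $x_0$ in this support, and put $\bar A(x)=A(x,\bar u(x))$. By $\lambda$-stabilizability, there are $W_0\succ0$ and $\kappa,\varepsilon>0$ such that, near $x_0$,

$$\mathrm{sym}(\bar AW_0)+2\lambda W_0\preceq-\varepsilon I+\kappa BB^\top .$$

Use $W=\chi(x)W_0$ in (7), where $\chi\ge0$ is smooth, supported near $x_0$, and positive at $x_0$. The term with $\dot W$ vanishes by (11). Since $A$ is affine in $u_0$ and $J_k=\bar u^{(k)}\bar P$, we may replace $A$ by $\bar A$. Using $\bar PB=0$, we conclude that

$$0\le\int\chi\,\mathrm{tr}(W_0\,dS)=\int\chi\,\mathrm{tr}\big((\mathrm{sym}(\bar AW_0)+2\lambda W_0)\,d\bar P\big)\le-\varepsilon\int\chi\,d(\mathrm{tr}\bar P)<0.$$

This contradiction proves Theorem 2. ∎

**Proof of Theorem 6.** Now $q\le r$.

(a) Commutation was used only to remove $u_0$ from $c_1$. Without it, (9) holds with $R_j$ depending on $u_0,\dots,u_{j-1}$. For $j\le q\le r$, these variables are still part of $s$. The rest of the proof is unchanged.

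(b) Write $b=(0,\bar b(x_{\rm p}))$. Since $B$ and $d$ depend on position only, $c_1=\nabla b\,f-\nabla f\,b$. This is a smooth function of $x$, and its position block is $-\bar b\ne0$. Step 2 gives $Pc_1=0$.

Start the induction of part (a) from $c_1$ in place of $b$. It gives (10), with derivatives in position only and with

$$a(s,\xi)=-(\bar b\cdot\xi)(x_{\rm v}\cdot\xi)^{q-1},\qquad\xi\in\mathbb R^{n/2}.$$

In Step 4, project $\chi\,x_{\rm v}P_{il}$ to $x_{\rm p}$. These are fluxes on $\mathbb R^{n/2}$ by the same test, with $h=h(x_{\rm p})$. Theorem 1 on $\mathbb R^{n/2}$ gives the position components of (11) for disturbed $l$. The argument for case (M) used only those components, so it and Step 5 apply as before. ∎

## Appendix C. Proofs of Proposition 3 and Corollaries 4 and 5

**Proof of Proposition 3.** Put $\delta=x-x^*$. Uniformly over references,

$$\dot\delta=(A+BK)\delta+o(|\delta|)+e_1(x)-e_2(x^*),\qquad\frac d{dt}M(s^*)=\dot M+O(\psi),$$

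where the matrices are evaluated on the reference. By compactness, (3) holds with a uniform margin. That margin absorbs the $o(|\delta|)$ and $O(\psi)$ terms while $|\delta|$ and $\psi$ are small. Hence $E=(\delta^\top M(s^*)\delta)^{1/2}$ satisfies

$$\dot E\le-\lambda E+\sqrt{\overline m}\,\psi$$

almost everywhere. Integration gives the stated bound. For small $\psi_0$, that bound keeps $\delta$ in the range where the estimate applies. ∎

**Proof of Corollary 4.** The set of trim points is compact, and $\lambda$-stabilizability is an open condition. So statement 2 gives a common $\lambda>0$, and Theorem 2 gives statement 3. Proposition 3 shows that statement 3 implies statement 1.

Suppose that statement 1 holds and that a trim point $(x_0,u_0)$ is not stabilizable. The Hautus test gives $p\ne0$ with

$$p^\top A=\zeta p^\top,\qquad p^\top B=0,\qquad\mathrm{Re}\,\zeta\ge0.$$

Take $p$ real if $\zeta$ is real. The map $x\mapsto p^\top x$ is then onto $\mathbb R$ for real $\zeta$, and onto $\mathbb C$ otherwise. Scale $p$ so that this map has a real-linear right inverse $\Gamma$ of norm at most one. Put

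$$\varepsilon=\frac1{2+2|\zeta|},\qquad\eta(x)=p^\top(x-x_0)+\varepsilon\psi,\qquad e(x)=\psi\,\Gamma\Big(\frac{\eta(x)}{\max\{|\eta(x)|,\varepsilon\psi/2\}}\Big).$$

The function $e$ is Lipschitz and bounded by $\psi$. Inside a linear tube around the constant reference,

$$\dot\eta=\zeta(\eta-\varepsilon\psi)+p^\top e+o(\psi).$$

Initially $|\eta|=\varepsilon\psi$. Whenever $|\eta|\ge\varepsilon\psi/2$, we have $\frac d{dt}|\eta|\ge\psi/2-o(\psi)$. For small $\psi$, this makes $|\eta|$ unbounded, which contradicts the tube bound. ∎

**Proof of Corollary 5.** Regard $d$ as an integrable random element of the separable Banach space of $C^1$ functions on the sampling ball. Then $\hat d_N$ is its conditional expectation given the first $N$ observations.

By the law of large numbers, the full data determine the density-weighted average of $d$ on every rational ball inside the sampling ball. By continuity, they determine $d$. Martingale convergence in Banach spaces (Chatterji, 1968) gives $\hat d_N\to d$ in $C^1$ almost surely.

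Theorem 2 gives $(M,K)$ for the true drift. Inequality (3) is strict on a compact set and involves only the drift and its Jacobian. It therefore holds for $f+\hat d_N$ for all large $N$. ∎

## Appendix D. Proof of Theorem 7

The samples are $C^{r+2}$. The Cameron–Martin space is dense in $C^{r+2}$ on every closed ball. For a field of smoothness $\nu$, it contains $C_c^\infty$. For the squared-exponential kernel, it contains all polynomials multiplied by a fixed Gaussian function. The law of $F$ therefore has full support in $C^{r+2}$ on a ball containing $\mathcal X$ (Bogachev, 1998, Section 3.6).

It suffices to find a smooth $F_0$ such that the conclusions hold for all $F$ near $F_0$ in this norm. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $F\to F_0$.

**The model drift.** Choose affine coordinates in which $B$ acts as the identity on the last $m$ coordinates $z$ and does not act on the others. Place a small circle in the interior of $\mathcal X$, in a plane spanned by two unactuated directions, with $z=0$ on the circle.

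Near the circle, use coordinates $(\theta,y,z)$, where $\theta$ is the angle and $y=(y_1,\tilde y)$. Here $y_1$ is the radial offset and $\tilde y\in\mathbb R^{n-m-2}$. Fix $\bar u$ in the interior of $\mathcal U_0$. On a tube $\mathcal N=\{|(y,z)|\le\varepsilon_1\}$ inside the interior of $\mathcal X$, define $F_0+B\bar u$ by

$$\dot\theta=1,\qquad\dot y_1=y_1+|z|^2,\qquad\dot{\tilde y}=-\tilde y,\qquad\dot z=0.$$

Extend the unactuated part of $F_0$ smoothly so that it is nonzero on a larger closed tube. Extend its $z$-part so that, outside that larger tube, it equals a constant not in $-\mathcal U_0$. There is then no trim point. By compactness, the same holds for nearby $F$. This proves statement 1.

**A periodic singular reference.** For $F$ near $F_0$, we have $1/2\le\dot\theta\le2$ on $\mathcal N$. Use $\theta$ as time, and write a prime for $d/d\theta$. Then $y'=g(\theta,y,z)$, where $g$ is $C^{r+2}$-close to $(y_1+|z|^2,-\tilde y)$. The input does not appear in this equation.

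For $p=(1,\tilde p)$ with $|\tilde p|\le1$, the function $g_z^\top p$ is $C^{r+1}$-close to $2z$. So the equation $g_z^\top p=0$ has a unique small solution $z=Z(\theta,y,\tilde p)$ for $y$ near zero, and $Z=o(1)$ in $C^{r+1}$. Substitute it into

$$y'=g,\qquad p'=-g_y^\top p+ap,\qquad a=p^\top g_{y_1}. \tag{12}$$

The first coordinate of $p$ remains equal to one. As a periodic system for $(y,\tilde p)$, equation (12) is $C^{r+1}$-close to

$$y_1'=y_1,\qquad\tilde y'=-\tilde y,\qquad\tilde p'=2\tilde p.$$

The period map of this linear system does not have the eigenvalue one. By the implicit function theorem, (12) has a periodic solution $(y^*,\tilde p^*)$ of size $o(1)$.

Differentiating (12) shows that this solution, and hence $z^*=Z(\theta,y^*,\tilde p^*)$, is $o(1)$ in $C^{r+1}$. The input that generates it is $\dot z^*$ minus the $z$-part of $F(x^*)$. That input is $C^r$-close to $\bar u$. We have therefore constructed an admissible periodic reference.

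**Escape from the reference.** Add to the drift a smooth error $e$ of size $O(\psi)$ in $C^{r+2}$ that equals $\psi\,\partial/\partial y_1$ on $\mathcal N$. Start on the reference and apply any locally bounded input. While the solution remains in $\mathcal N$, put

$$\delta y=y-y^*(\theta),\qquad\delta z=z-z^*(\theta),\qquad\beta=p^*(\theta)^\top\delta y,\qquad\Lambda=\beta-|\delta\tilde y|^2.$$

Use Taylor's formula, equation (12), and $g_z^\top p^*=0$ on the reference. This gives

$$\beta'=a\beta+|\delta z|^2+\psi/\dot\theta+o(1)\big(|\delta y|^2+|\delta z|^2\big),$$

$$\big(|\delta\tilde y|^2\big)'=-2|\delta\tilde y|^2+o(1)\big(|\delta y|^2+|\delta z|^2\big).$$

We have $a=1+o(1)$ and $|\delta y|^2\le2\beta^2+2|\delta\tilde y|^2$, and $\beta$ is bounded on $\mathcal N$. Whenever $\Lambda\ge0$, we also have $\beta\ge\Lambda\ge0$, and therefore

$$\Lambda'\ge\tfrac12\Lambda+\tfrac12\psi.$$

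Initially $\Lambda=0$. If the solution stayed in $\mathcal N$, then $\Lambda$ would grow without bound, which is impossible. So the solution leaves $\mathcal N$. The reference lies in the tube of radius $\varepsilon_1/2$, so the tracking error exceeds some $\varepsilon_0>0$ that does not depend on $\psi$, on the input, or on $F$ near $F_0$.

Thus there are no linear tubes, and by Proposition 3 there is no CCM of order $r$. This proves statement 2.

For statement 3, apply the same construction to the drift $F-e$, which is also near $F_0$ for small $\psi$. Its periodic reference belongs to the estimate $\hat d=d-e$, and the perturbed plant is the true system. Letting $\psi\to0$ completes the proof. ∎
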